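\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\pmin}{\pi_{\min}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{An Euler Criterion for Nearly Typical Decks\\ of the Labeled Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-deck of a colored $d$-dimensional lattice is the multiset of its colored subcubes of side $k$, called cards. For $d=1$, Euler's theorem tells us which multisets are decks and how to assemble them. We prove a counterpart for $d\ge2$. Color a torus i.i.d.\ from a distribution $\pi$, and suppose that the rarest card is expected to appear at least $k^C$ times. Consider a multiset of the right size whose multiplicities are within a factor $1\pm ck^{-(d-1)/2}$ of the expected ones. If it satisfies the evident balance equations, then it is exactly the deck of a coloring, which can be found in polynomial time. For uniform $\pi$ this tolerance is optimal up to the constant.

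As a consequence, the deck of a uniformly random coloring can be assembled into some consistent coloring in polynomial time for all $k$ up to the identifiability threshold, less any fixed $\epsilon>0$ (in a box, the boundary colors must be supplied). For every $\pi$, we efficiently turn a random coloring into a second one with the same deck, throughout the range where Gaudio, Guan, and Jin (2026) showed that one exists. We also count decks and estimate the entropy of a random deck.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Shotgun assembly is the task of putting an object together from overlapping fragments whose positions have been lost. Its oldest instance is DNA sequencing, where the theory rests on Euler's theorem. Regard each word of length $k$ as an edge from its prefix to its suffix. Then a multiset of words comes from a cyclic string exactly when this graph is connected and in-degrees equal out-degrees, and any Euler tour assembles such a string \cite{Pevzner}. This works whether or not the string is determined by its fragments.

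In the labeled lattice model of Mossel and Ross \cite{MR}, the $N=n^d$ vertices of a $d$-dimensional lattice receive i.i.d.\ colors from a distribution $\pi$ on $r$ values. A \emph{card} is a coloring of a cube of side $k$, and the \emph{deck} is the multiset of cards that appear in the lattice. A coloring is \emph{identifiable} if it is the only one with its deck.

The case $d=1$ was analyzed by Dyer, Frieze, and Suen \cite{DFS}. For $d\ge2$ and uniform $\pi$, Ding and Liu \cite{DL} located the identifiability threshold at $k^d\sim\log_rN$. Narayanan and Yap \cite{NY} and Demidovich, Panichkin, and Zhukovskii \cite{DPZ} narrowed it to two values of $k$. For general $\pi$, Gaudio, Guan, and Jin \cite{GGJ} proved non-identifiability when $k^d\le(1-\epsilon)\log N/H(\pi)$, by bounding the entropy of the deck from above. They conjectured that this is the threshold, and they raised the possibility that the deck has a much shorter encoding than theirs.

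These proofs of non-identifiability show that decks are few. They do not say which multisets are decks, nor how to produce a coloring from a deck, because the assembly algorithms of \cite{DL,NY,DPZ} need most cards to be unique. What is missing is a substitute for Euler's theorem. Ding and Liu asked, in connection with identifiability, whether the Eulerian approach extends to higher dimensions \cite[Remark 1.2]{DL}. It cannot extend without further hypotheses: for $d\ge2$ the degree conditions are not sufficient, and the corresponding problem on $\Z^d$ contains undecidable tiling problems \cite{GKLS}.

Our main result is that on the torus the degree conditions are sufficient for every multiset that is close to the expected deck, provided that every card is expected at least $k^C$ times. Here ``close'' means a relative error of order $k^{-(d-1)/2}$ in each multiplicity, and we show that this order is optimal for uniform $\pi$. The proof is a polynomial-time algorithm. For uniform colors it applies to random decks up to the identifiability threshold. For general $\pi$ it gives a constructive proof of the theorem of \cite{GGJ}, and our tools also show that the encoding of \cite{GGJ} is optimal up to a factor $N^{o(1)}$. We do not determine the identifiability threshold for non-uniform $\pi$.

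\subsection{Related Work}

\paragraph{Types of Markov Fields}
In information theory a deck is called a type. Jacquet, Knessl, and Szpankowski \cite{JKS} counted types for $d=1$ through Eulerian graphs. The work closest to ours is that of Baryshnikov, Duda, and Szpankowski \cite{BDS}. For fixed $k$ they showed that the torus has $\Theta(N^\beta)$ types, where $\beta$ is the dimension left free by the balance equations. Our use of isolated patterns in a constant background follows the idea of their lower bound. We obtain the leading constant, and our criterion applies to individual multisets with $k$ growing.

\paragraph{Stationary Extensions}
The fractional form of our question asks which distributions on cards are marginals of a stationary random field on $\Z^d$. This set is complicated for $d\ge2$ \cite{CGHU,GKLS,WN}. Pivato \cite{Pivato} showed by a Fourier expansion that a balanced distribution sufficiently close to a product measure has an extension. We find the correct order, as $k$ grows, of the admissible relative distance from the uniform measure.

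\paragraph{Designs and Absorption}
We pass from a fractional solution to an exact one by the absorbing method of R\"odl, Ruci\'nski, and Szemer\'edi \cite{RRS}, as has been done for designs and graph decompositions \cite{Keevash,BKLO}. Our rounding step is the argument of Beck and Fiala \cite{BF}. Our entropy bound uses Fourier inversion in the spirit of Kuperberg, Lovett, and Peled \cite{KLP}. We also borrow two classical tools from harmonic analysis: complex Riesz products \cite{SZ} and multilinear forms with random signs \cite{Kahane}.

\paragraph{}
Section \ref{sec:main} states the results. Section \ref{sec:real} proves the criterion, and Section \ref{sec:sharp} proves that it is sharp. Section \ref{sec:alg} treats random decks, Section \ref{sec:ent} gives the counting and entropy estimates, and Section \ref{sec:concl} lists open questions.

\section{Main Results}
\label{sec:main}
Throughout, $d,r,k\ge2$, the colors are $0,\dots,r-1$, and $\pi$ is fixed with $\pmin:=\min_i\pi_i>0$. In algorithmic statements $\pi$ is rational, and the degree of the polynomial running time depends on $d$. The lattice $\Lambda$ is either the box $\{0,\dots,n-1\}^d$ or the torus $(\Z/n\Z)^d$. The \emph{frame} of the box is the set of vertices having a coordinate below $k-1$ or above $n-k$.

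Let $Q=\{0,\dots,k-1\}^d$, and let $\Omega$ be the set of cards, that is, of colorings of $Q$. A \emph{window} is a translate of $Q$. The deck $D(\sigma)\in\Z^\Omega$ of a coloring $\sigma$ records how many windows in $\Lambda$ show each card. We write
\[
\pi(w)=\prod_{x\in Q}\pi_{w(x)},\qquad \lambda=N\pmin^{k^d},
\]
so that $\lambda$ is the expected multiplicity of the rarest card on the torus.

The \emph{marginal} of $m\in\R^\Omega$ on $S\subseteq Q$ is obtained by summing out the colors outside $S$. We call $m$ \emph{balanced} if, for each direction $i$, its marginals on $\{x\in Q:x_i\le k-2\}$ and on $\{x\in Q:x_i\ge1\}$ agree after translation. For $d=1$ this is Euler's degree condition. Every deck on the torus is balanced and has total $N$.

\begin{theorem}
\label{thm:main}
There are constants $c=c(d)>0$, $C=C(d,r)$, and $C'=C'(d,r)$ such that the following hold.
\begin{enumerate}
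\item[(a)] Suppose that $\lambda\ge k^C$. Let $m\in\Z^\Omega$ have total $N$ and satisfy
\begin{equation}
\label{eq:close}
\Big|\frac{m(w)}{N\pi(w)}-1\Big|\le c\,k^{-(d-1)/2}\qquad\text{for all }w\in\Omega.
\end{equation}
Then $m$ is the deck of a coloring of the torus if and only if $m$ is balanced. In that case a deterministic algorithm finds such a coloring in time polynomial in $N$.
\item[(b)] Suppose that $\pi$ is uniform, $k$ is sufficiently large, and $\lambda\ge k^d$ is an integer. Then there is a balanced multiset of $N$ cards that satisfies \eqref{eq:close} with $C'$ in place of $c$ and is not the deck of any coloring of the torus.
\end{enumerate}
\end{theorem}

Farther from the expected deck, balance has to be replaced by a stronger condition. Let $\cP$ be the compact convex set of marginals on $Q$ of stationary random colorings of $\Z^d$. If $m$ is a deck on the torus, then $m/N\in\cP$, as one sees by extending the coloring periodically and shifting it at random. The converse holds in the interior of $\cP$, in the following sense.

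\begin{theorem}
\label{thm:general}
There are $c=c(d)>0$ and $C=C(d,r)$ with the following property. Let $\nu\in\cP$ satisfy $\nu(w)\le L\pi(w)$ for all $w$, let $0<\eta\le1$, and suppose that $\lambda\ge(kL/\eta)^C$. If $m\in\Z^\Omega$ is balanced, has total $N$, and satisfies
\[
\big|m(w)/N-(1-\eta)\nu(w)-\eta\pi(w)\big|\le c\,\eta\,k^{-(d-1)/2}\pi(w)\qquad\text{for all }w,
\]
then $m$ is the deck of a coloring of the torus.
\end{theorem}

We next turn to a random coloring $\sigma$ with i.i.d.\ colors from $\pi$. Let $H_\alpha(\pi)=\frac1{1-\alpha}\log\sum_i\pi_i^\alpha$ denote the R\'enyi entropy.

\begin{theorem}
\label{thm:alg}
Each of the following tasks is solved by a deterministic polynomial-time algorithm, with high probability over $\sigma$ as $n\to\infty$.
\begin{enumerate}
\item[(a)] Suppose that $\lambda\ge(\log N)^C$, where $C=C(d,r)$. Given $D(\sigma)$, and in the case of the box also the colors on the frame, find a coloring with deck $D(\sigma)$.
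\item[(b)] Let $\Lambda$ be the box, let $\alpha=9^d/(9^d-1)$, and suppose that $k^d\le(1-\epsilon)\log N/H_\alpha(\pi)$ for a fixed $\epsilon>0$. Given $\sigma$, find a coloring other than $\sigma$ with deck $D(\sigma)$.
\end{enumerate}
\end{theorem}

\begin{remark}
For uniform $\pi$, part (a) covers all $k\le(\log_rN)^{1/d}-\epsilon$. When $k\ge(\log_rN)^{1/d}+1/d+\epsilon$, the box is efficiently reconstructible with high probability \cite[Theorem 1.1]{DPZ}. So, given the frame, a consistent coloring can be found efficiently for all but at most one value of $k$. Part (b) contains the range of \cite{GGJ}, because $H_\alpha(\pi)\le H(\pi)$. This inequality is strict for non-uniform $\pi$, so non-identifiability persists beyond the threshold conjectured there. We have not optimized $\alpha$.
\end{remark}

The last two results measure the information in a deck. Put $\beta=\sum_{j=0}^d(-1)^j\binom dj r^{k^{d-j}(k-1)^j}$. We will see that the balanced integer vectors of total zero form a group of rank $\beta$. We normalize $\beta$-dimensional volume so that this group has covolume one.

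\begin{theorem}
\label{thm:count}
For fixed $k$, the torus has $(\operatorname{vol}(\cP)+o(1))N^\beta$ distinct decks, and $\operatorname{vol}(\cP)>0$. For all $k$ with $N/r^{k^d}\ge k^C$, where $C=C(d,r)$, it has $(k^{O(1)}N/r^{k^d})^\beta$ distinct decks.
\end{theorem}

\begin{theorem}
\label{thm:ent}
Let $D=D(\sigma)$, on the box or the torus.
\begin{enumerate}
\item[(a)] If $k\to\infty$ and $\log\lambda/\log k\to\infty$, then $H(D)=(\frac12+o(1))\sum_{w}\log(N\pi(w))$.
\item[(b)] If $k^d/\log N\to\kappa\in(0,1/H(\pi))$, then $H(D)=N^{\gamma+o(1)}$, where $\gamma=\min_{0\le t\le1}\big(t+\kappa\log\sum_i\pi_i^t\big)$.
\item[(c)] If $k^d/\log N\to\kappa\in(1/H(\pi),\infty)$, then $H(D)=(1-o(1))NH(\pi)$.
\end{enumerate}
\end{theorem}

To prove Theorem \ref{thm:main}(a), we build a random coloring whose \emph{expected} deck is exactly $m$. We then remove the randomness while moving the deck by only $k^{O(1)}$ in each coordinate of a suitable basis. Finally, we cancel this error with switches that were planted in advance. The main difficulty is that the switches consume cards themselves. Each card may be available only $k^C$ times, so the basis must be chosen in such a way that no card is needed by many switches.

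\section{Proof of Realizability}
\label{sec:real}
In this section we prove Theorem \ref{thm:main}(a) and Theorem \ref{thm:general}. The letter $C$ denotes constants that depend only on $d$ and $r$ and may change from line to line. Since $k\ge2$, constant factors can be absorbed into $k^C$.

\subsection{Preliminaries}
Call a vector in $\R^\Omega$ \emph{null} if it is balanced and has total zero. We use two simple facts. First, the marginals of a balanced vector on $S$ and on $S+v$ agree whenever both sets lie in $Q$, because one can be moved to the other by unit steps inside $Q$. Second, $D(\sigma)-D(\sigma')$ is null for any two colorings of the torus, and for any two colorings of the box that agree on the frame. Indeed, on the box the difference of the two marginals of $D(\sigma)$ in direction $i$ telescopes to a function of the frame.

A \emph{chamber} is a cube of side $7k$ in $\Lambda$, and its \emph{core} is the concentric cube of side $5k$. A window that meets the core lies inside the chamber. We call a random coloring $X$ of $\Lambda$ \emph{$s$-local} if $\Lambda$ is partitioned into \emph{cells} of at most $s$ vertices on which the restrictions of $X$ are independent. Cells need not be connected. On the box we also require $X$ to be deterministic on the frame. A \emph{free chamber} is a chamber that is a cell and on which $X$ is i.i.d.\ from $\pi$.

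Both theorems follow from the next statement.

\begin{proposition}
\label{prop:complete}
There are $c_1=c_1(d)>0$ and $C_1=C_1(d,r)$ with the following property. Let $X$ be $s$-local with $M$ free chambers, where $M\pmin^{k^d}\ge s^2k^{C_1}$. Let $m\in\Z^\Omega$ be such that $m-\E D(X)$ is null and
\[
|m(w)-\E D(X)(w)|\le c_1k^{(d+1)/2}M\pi(w)\qquad\text{for all }w.
\]
Then $m$ is the deck of a coloring that agrees with some outcome of $X$ outside the free chambers. If all other cells are single vertices, each either fixed or distributed as $\pi$, then this coloring can be found in polynomial time.
\end{proposition}

We deduce the proposition from three properties.
\begin{enumerate}
\item \textbf{Averaging.} There is $c_0=c_0(d)>0$ such that the following holds for every null $y$ with $|y(w)|\le c_0k^{(d+1)/2}\pi(w)$ for all $w$. By changing the law of the colors in the core of one free chamber, we can add exactly $y$ to the expected deck.

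\item \textbf{Switching.} There are a set $\cB\subseteq\Omega$, null integer vectors $(b_p)_{p\in\cB}$, and an integer matrix $A:\R^\Omega\to\R^\cB$ whose columns have $\ell^1$-norm at most $k^C$, such that
\begin{equation}
\label{eq:expand}
y=\sum_{p\in\cB}(Ay)_p\,b_p\qquad\text{for every null }y.
\end{equation}
For each $p$ and each sign there is a \emph{switch}. This is a joint random coloring of the cores of at most $4^d$ chambers, every outcome of which can be altered inside those cores so as to add $\pm b_p$ to the deck, whatever the colors elsewhere. If one copy of every switch is installed in free chambers, then the expected number of windows that meet their cores and show $w$ is at most $k^C\pmin^{-k^d}\pi(w)$.

\item \textbf{Rounding.} Every $s$-local $X$ has an outcome $\sigma$ with $\|A(D(\sigma)-\E D(X))\|_\infty\le s^2k^C$.
\end{enumerate}

\begin{proof}[Proof of Proposition \ref{prop:complete}]
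Let $B\le s^2k^C$ be an integer upper bound for the error in Property 3 when cells have at most $4^ds$ vertices. Install $B$ independent copies of every switch, and merge the chambers of each copy into one cell. Call the resulting random coloring $X'$.

Since $r\le1/\pmin$, we have used at most $2B4^dr^{k^d}\le s^2k^C\pmin^{-k^d}$ chambers. Each of their cores meets at most $(6k)^d$ windows, which had law $\pi$ under $X$. Together with Property 2, this gives
\[
|\E D(X')(w)-\E D(X)(w)|\le s^2k^C\pmin^{-k^d}\pi(w).
\]
Set $c_1=c_0/4$. If $C_1$ is large enough, then the right-hand side is at most $c_1M\pi(w)$, and $M'\ge M/2$ chambers are still free. The null vector $y=(m-\E D(X'))/M'$ then satisfies the hypothesis of Property 1. Applying that property in all $M'$ chambers, we obtain a $4^ds$-local coloring $X''$ with $\E D(X'')=m$.

By Property 3, some outcome $\sigma$ of $X''$ has $\|z\|_\infty\le B$, where $z=A(m-D(\sigma))$. The vector $m-D(\sigma)$ is null and integral. Hence $z$ is integral and $m-D(\sigma)=\sum_pz_pb_p$. For each $p$, operate $|z_p|$ switches with the sign of $z_p$. The deck is now $m$.

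As for the running time, $r^{k^d}\le N$, so a cell made of at most $4^d$ chambers has at most $N^{28^d}$ colorings. The proofs of the three properties below are explicit, and they take time polynomial in $N$ and in the size of the probability tables of the cells.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $X$ be i.i.d.\ on the torus, so that $\E D(X)=N\pi$. Since $N\ge k^C$, the torus contains $M\ge N/(14k)^d$ disjoint chambers. Apply Proposition \ref{prop:complete} with $s=(7k)^d$, taking $c=c_114^{-d}/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Keep the same $c$, and let $\ell=7k\lceil C_2Lk^d/\eta\rceil$ with $C_2=C_2(d)$ large. We have $n\ge\ell^2$ when $C$ is large. Pack $\lfloor n/\ell\rfloor^d$ cubes of side $\ell$ into the torus. In a $1-\eta$ fraction of them, rounded down, color the concentric cube of side $\ell-2k$ by an independent sample from a stationary field with marginal $\nu$. Color all other vertices i.i.d.\ from $\pi$. The result $X$ is $\ell^d$-local, and the unused cubes supply $M\ge\eta N/(14k)^d$ free chambers.

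A window inside a sampled cube has law $\nu$, and these windows form a fraction $1-\eta+O(k/\ell)$ of all windows. A window meeting no sampled cube has law $\pi$. The remaining fraction $O(k/\ell)$ of windows meet exactly one sampled cube, so their laws are at most $L\pi$. Therefore
\[
\big|\E D(X)(w)/N-(1-\eta)\nu(w)-\eta\pi(w)\big|=O(Lk/\ell)\,\pi(w)\le c\,\eta\,k^{-(d-1)/2}\pi(w),
\]
and Proposition \ref{prop:complete} applies.
\end{proof}

\subsection{Proof of Property 1}
Let $X$ be an i.i.d.\ coloring of $\Z^d$, and consider functions of finitely many of its colors. For $F\subseteq\Z^d$, let $E_F$ be the operator that averages out the colors in $F$. Every function has the Efron--Stein decomposition \cite{ES}
\[
h=\sum_Sh_S,\qquad h_S=\prod_{x\in S}(I-E_{\{x\}})\,E_{S^c}h,
\]
and $E_F$ deletes exactly the components $h_S$ for which $S$ meets $F$. Let $\tau_v$ translate a function by $v$. For $h$ of mean zero, define $Th\in\R^\Omega$ by
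\begin{equation}
\label{eq:T}
Th(w)=\sum_{v\in\Z^d}\E\big[h\,\1\{X|_{v+Q}=w\}\big]=\pi(w)\sum_{S\subseteq Q}\sum_{v\in\Z^d}(\tau_{-v}h_{S+v})(w).
\end{equation}
The map $T$ is linear and translation invariant. If the core of a free chamber is given density $\rho$ with respect to the i.i.d.\ law, then the expected deck changes by $T(\rho-1)$. So we must find a probability density $\rho$ on $[0,5k)^d$ with $T(\rho-1)=y$.

Write $h\equiv h'$ if $h_S=h'_S$ for every $S$ that fits in a window, including $S=\emptyset$. This relation is preserved by each $E_F$, and for functions of mean zero it implies $Th=Th'$. The operator
\[
\Pi_{i,J}=(I-E_{\{x_i<J\}})(I-E_{\{x_i\ge k-J\}})
\]
keeps exactly the components that meet both half-spaces, and it increases the supremum norm by a factor of at most $4$. Call $u$ \emph{$(i,J)$-anchored} if it depends only on the slab $0\le x_i<k$ and $\Pi_{i,J}u=u$.

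The next lemma says that the nonlinear terms in a Riesz product of anchored functions cannot be seen in any window.

\begin{lemma}
\label{lem:riesz}
Let $u$ be $(i,J)$-anchored, and put $u_j=\tau_{2jJe_i}u$. For every integer $q\ge1$ and every $z\in\mathbb C$,
\[
\prod_{j=0}^{q-1}(1+zu_j)\equiv1+z\sum_{j=0}^{q-1}u_j.
\]
\end{lemma}
\begin{proof}
Consider a product of at least two distinct $u_j$, with least index $a$ and greatest index $b$. Averaging over $\{x_i<2aJ+J\}$ annihilates $u_a$, and the other factors do not depend on this half-space. So every component of the product meets it. In the same way, every component meets $\{x_i\ge2bJ+k-J\}$. These half-spaces are at distance more than $k$, so no component fits in a window.
\end{proof}

We now split $y$ into anchored pieces. Let $g(w)=y(w)/\pi(w)$, viewed as a function of $X|_Q$. Let $K$ be the power of two with $k\le K<2k$. Put $\omega_J=1/(2J)$ for $J=1,2,4,\dots,K/2$, and put $\omega_K=1/K$. For $\bJ\in\{1,2,4,\dots,K\}^d$, define
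\[
\omega_\bJ=\prod_i\omega_{J_i},\qquad g^\bJ=\Big(\prod_i\Pi_{i,J_i}\Big)g.
\]

\begin{lemma}
\label{lem:dyadic}
If $y$ is null, then $y=\sum_\bJ\omega_\bJ\,Tg^\bJ$.
\end{lemma}
\begin{proof}
Since $y$ is null, $g_\emptyset=0$, and $g_{S+v}=\tau_vg_S$ whenever $S$ and $S+v$ lie in $Q$. For nonempty $S\subseteq Q$, let $\ell_i(S)\in\{1,\dots,k\}$ be the number of positions that $S$ can take in $Q$ along direction $i$. In each position, the two gaps between $S$ and the faces of $Q$ add up to $\ell_i(S)-1$. The number of positions in which both gaps are less than $J$ is $\psi_J(\ell_i(S))$, where
\[
\psi_J(\ell)=2\min(\ell,J)-\min(\ell,2J).
\]
By \eqref{eq:T}, $Tg^\bJ=\pi\sum_{S\ne\emptyset}g_S\prod_i\psi_{J_i}(\ell_i(S))$. It remains to check that $\sum_J\omega_J\psi_J(\ell)=1$ for $1\le\ell\le K$. The terms with $J<K$ equal $\min(\ell/J,1)-\min(\ell/(2J),1)$, so they add up to $1-\ell/K$. The term with $J=K$ equals $\ell/K$.
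\end{proof}

\begin{proof}[Proof of Property 1]
We may assume that $G:=\|g\|_\infty>0$. Fix $\bJ$, let $i^*$ be a direction with the smallest $J_i$, and put $q_i=K/J_i$. Start from $u=g^\bJ/(4^dG)$ and treat the directions one at a time, with $i^*$ last. We maintain that $|u|\le1$ and that $u$ is $(l,J_l)$-anchored in every untreated direction $l$.

To treat a direction $i\ne i^*$, form the translates $u_j$ of Lemma \ref{lem:riesz} and set
\[
u'=\operatorname{Im}\prod_{j<q_i}\Big(1+\frac{\sqrt{-1}\,u_j}{\lceil\sqrt{q_i}\,\rceil}\Big).
\]
Then $|u'|\le(1+1/q_i)^{q_i/2}<2$ and $u'\equiv\lceil\sqrt{q_i}\,\rceil^{-1}\sum_ju_j$. Apply $\Pi_{l,J_l}$ for each direction $l$ that remains untreated. These operators fix every $u_j$, so the relation persists. Divide by $4^d$ to obtain the new $u$. The invariant is restored, and $Tu$ has been multiplied by a number that is at least $4^{-d}\sqrt{q_i}/2$.

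In direction $i^*$ we take the real product $\rho_\bJ=\prod_{j<q_{i^*}}(1+u_j)\ge0$. By Lemma \ref{lem:riesz}, it has mean one and $T(\rho_\bJ-1)=q_{i^*}Tu$. It depends only on $[0,5k)^d$, because $2K+k<5k$. Altogether,
\[
T(\rho_\bJ-1)=\frac{\gamma_\bJ}{G}\,Tg^\bJ,\qquad\text{where }\gamma_\bJ\ge c_d\,\frac K{J_{i^*}}\prod_{i\ne i^*}\Big(\frac K{J_i}\Big)^{1/2}
\]
and $c_d>0$ depends only on $d$.

Put $t_\bJ=G\omega_\bJ/\gamma_\bJ$ and $\rho=1+\sum_\bJ t_\bJ(\rho_\bJ-1)$. Lemma \ref{lem:dyadic} gives $T(\rho-1)=y$. Using $\omega_J\le1/J$ and $J_{i^*}\le\prod_{i\ne i^*}J_i$, we get
\[
t_\bJ\le\frac{G}{c_dK^{(d+1)/2}}\prod_{i\ne i^*}J_i^{-1/2}\le\frac{c_0}{c_d}\prod_{i=1}^dJ_i^{-1/4}.
\]
The $J_i$ range over powers of two, so $\sum_\bJ t_\bJ\le1$ if $c_0=c_0(d)$ is small enough. Thus $\rho$ is a convex combination of probability densities.
\end{proof}

\subsection{Proof of Property 2}
A \emph{pattern} is a coloring of $\Z^d$ whose \emph{support}, the set of vertices with nonzero color, is finite. We regard cards as patterns supported in $Q$. Write $p\subseteq q$ if $q$ agrees with $p$ on $\supp p$, and let $p^U$ be the pattern $p$ with the vertices of $U$ recolored $0$. Let $[w]\in\Z^\Omega$ be the unit vector of the card $w$. For a pattern $p$, the sum
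\[
\Phi(p)=\sum_{\text{windows }W}\big([p|_W]-[0]\big)
\]
is a difference of two decks on a large torus, so it is null.

Let $\cB$ be the set of cards whose support meets each of the $d$ faces $\{x_i=0\}$. Every nonzero pattern that fits in a window has exactly one translate in $\cB$. By inclusion--exclusion, $|\cB|=\beta$.

Consider the $2d$ total orders $\prec_1,\dots,\prec_{2d}$ on $\Z^d$ that first compare $x_i$ or $-x_i$, for some $i$, and then break ties lexicographically. The \emph{pins} of a nonzero pattern $p$ are the maxima of $\supp p$ in these orders. They form a set $P(p)$ of at most $2d$ vertices with the same bounding box as $\supp p$. Define
\begin{equation}
\label{eq:bp}
b_p=\sum_{U\subseteq P(p)}(-1)^{|U|}\Phi(p^U)=\sum_{U\subseteq P(p)}(-1)^{|U|}\sum_{W\supseteq\supp p}[p^U|_W].
\end{equation}
The second equality holds because, in a window that misses a pin $x$, the terms for $U$ and $U\triangle\{x\}$ cancel. The vector $b_p$ is unchanged by translating $p$. Since $|U|\le2d$, we also have that
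\begin{equation}
\label{eq:few}
\text{each pattern equals $p^U$ for at most $(rk^d)^{2d}$ pairs $(p,U)$ with $p\in\cB$, $U\subseteq P(p)$.}
\end{equation}

\begin{lemma}
\label{lem:basis}
The vectors $(b_p)_{p\in\cB}$ are linearly independent, and \eqref{eq:expand} holds for an integer matrix $A$ whose columns have $\ell^1$-norm at most $2^dk^{2d^2}$. In particular, they form a $\Z$-basis of the null integer vectors.
\end{lemma}
\begin{proof}
For $p\in\cB$, let $c_p(y)=\sum_{w\supseteq p}y(w)$. If $y$ is null and $q$ is a nonzero card, then $\sum_{w\supseteq q}y(w)=c_p(y)$, where $p$ is the translate of $q$ in $\cB$. For $q=0$ this sum vanishes. By M\"obius inversion, a null vector is therefore determined by the numbers $c_p$.

Observe that $c_p(\Phi(q))$ counts the translates of $p$ contained in $q$. Hence, if $p,p'\in\cB$ and $|\supp p'|\ge|\supp p|$, then $c_{p'}(b_p)=\1\{p'=p\}$. This triangularity proves independence.

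For $I\subseteq\{1,\dots,d\}$, let $w_I$ be the card $w$ with the faces $\{x_i=0\}$, $i\in I$, recolored $0$. Put $\Psi(w)=\sum_I(-1)^{|I|}\Phi(w_I)$. For $p\in\cB$, we have
\[
c_p(\Psi(w))=\sum_{v:\,p+v\subseteq w}\ \prod_{i=1}^d\big(1-\1\{v_i\ge1\}\big)=\1\{p\subseteq w\},
\]
where $p+v$ denotes the translate of $p$. Thus $y=\sum_wy(w)\Psi(w)$ for every null $y$, since both sides are null and have the same numbers $c_p$. It now suffices to write $\Phi(q)$, for any card $q$, as a sum of at most $k^{2d^2}$ vectors $b_p$. We then take column $w$ of $A$ to be the resulting coefficients of $\Psi(w)$.

Let $Z_U$ be the operator $q\mapsto q^U$, extended linearly to formal sums of cards. These operators are commuting idempotents. For each order $\prec_j$, telescoping gives
\[
I-Z_Q=\sum_{x\in Q}(I-Z_{\{x\}})\,Z_{\{x'\,:\,x'\succ_jx\}}.
\]
Multiply these $2d$ identities and apply the result to $q$. The left-hand side becomes the formal difference of $q$ and the zero card. The right-hand side has one term $\prod_j(I-Z_{\{x^j\}})q'$ for each $(x^1,\dots,x^{2d})\in Q^{2d}$, where $q'$ is obtained from $q$ by recoloring $0$ all vertices $x'$ with $x'\succ_jx^j$ for some $j$. This term vanishes unless every $x^j$ lies in $\supp q'$. In that case $x^j$ is the $\prec_j$-maximum of $\supp q'$, so $\{x^1,\dots,x^{2d}\}=P(q')$, and $\Phi$ maps the term to $b_{q'}$. Since $\Phi(0)=0$, the proof is complete.
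\end{proof}

We now build the switches. For $p\in\cB$, let $V(p)$ be the union of the windows containing $\supp p$. Let $\xi$ be an i.i.d.\ coloring of $\Z^d$, and let $Y_{p,U}$ be the coloring that equals $p^U$ on $V(p)$ and $\xi$ elsewhere. Thus $p$ is padded with zeros only as far as \eqref{eq:bp} requires. Fix a pin $x_p$. For every outcome of $\xi$, the cancellation used in \eqref{eq:bp} gives
\begin{equation}
\label{eq:switch}
\sum_{U\subseteq P(p)}(-1)^{|U|}\sum_{W\ni x_p}[Y_{p,U}|_W]=b_p.
\end{equation}

Identify each core with $[-k,4k)^d$, which contains $V(p)$ and every window through $x_p$. The switch for $+b_p$ has one core for each $U\subseteq P(p)$ of odd size. This core is colored by $Y_{p,U}$, with the same $\xi$ in all cores of the switch. To operate the switch, replace each $U$ by $U\triangle\{x_p\}$. This changes one vertex in each core and, by \eqref{eq:switch}, adds $b_p$ to the deck. The switch for $-b_p$ starts from the sets of even size instead.

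At most $(6k)^d$ windows meet a core, so the next lemma completes the proof of Property 2.

\begin{lemma}
For every window $W\subseteq\Z^d$ and every card $w$,
\[
\sum_{p\in\cB}\sum_{U\subseteq P(p)}\P(Y_{p,U}|_W=w)\le k^d(rk^d)^{2d}\,\pmin^{-k^d}\pi(w).
\]
\end{lemma}
\begin{proof}
Fix the bounding box $R=\prod_i[0,s_i-1]$ of $p$, for which there are $k^d$ choices. This fixes $V=V(p)=\prod_i[s_i-k,k-1]$. The set $W\cap V$ lies in some window $W'\subseteq V$, and every window inside $V$ contains $R$. Let $j=|W\setminus V|=k^d-|W\cap V|$.

The event $Y_{p,U}|_W=w$ prescribes $p^U$ on $W\cap V$. Since $p^U$ is supported in $W'$, at most $r^j\le\pmin^{-j}$ patterns $p^U$ are possible. For each of them, the event has the probability that $\xi$ matches $w$ on $W\setminus V$, which is at most $\pi(w)\pmin^{-(k^d-j)}$. Now apply \eqref{eq:few}.
\end{proof}

\subsection{Proof of Property 3}
We use the following form of the Beck--Fiala theorem \cite{BF}, and include the proof for completeness.

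\begin{lemma}
\label{lem:bf}
Let $Y_1,\dots,Y_L$ be random vectors of mean zero, each taking finitely many values, all of $\ell^1$-norm at most $t$. Then one can choose a value $y_j$ of each $Y_j$ so that $\|\sum_jy_j\|_\infty\le2t$.
\end{lemma}
\begin{proof}
Give each value $y$ of $Y_j$ the weight $x_{j,y}=\P(Y_j=y)$. Call the pair $(j,y)$ \emph{floating} if $0<x_{j,y}<1$. Call a coordinate $p$ \emph{heavy} if the sum of $|y_p|$ over the floating pairs exceeds $2t$.

Suppose that $F>0$ pairs are floating. Then fewer than $F/2$ coordinates are heavy, and at most $F/2$ indices $j$ have a floating pair. Consider the equations saying that $\sum_yx_{j,y}=1$ for these $j$ and that $\sum_{j,y}x_{j,y}y_p=0$ for heavy $p$. There are fewer than $F$ of them. Move the floating weights to a vertex of the polytope that these equations cut out of $[0,1]^F$. At least one pair stops floating, and no coordinate becomes heavy.

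Repeat until no pair is floating. Each coordinate of $\sum_{j,y}x_{j,y}y$ stays zero while it is heavy, and changes by at most $2t$ afterwards.
\end{proof}

\begin{proof}[Proof of Property 3]
A cell shares a window with fewer than $s(2k)^d$ other cells. So we can greedily divide the cells into at most $s(2k)^d$ classes such that no window meets two cells of the same class. Let $X_1,\dots,X_L$ be the colorings of the cells in one class, and write $D=D(X)$. By independence,
\[
\E[D\mid X_1,\dots,X_L]-\E D=\sum_j\big(\E[D\mid X_j]-\E D\big).
\]
Each summand has $\ell^1$-norm at most $2sk^d$, so its image under $A$ has $\ell^1$-norm at most $sk^C$. By Lemma \ref{lem:bf}, we can fix $X_1,\dots,X_L$ while changing $A\,\E D$ by at most $2sk^C$ in each coordinate. The resulting coloring is still $s$-local. Treat the classes in turn and add the errors.
\end{proof}

\section{Proof of Sharpness}
\label{sec:sharp}
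In this section we prove Theorem \ref{thm:main}(b). We construct a linear inequality, in the style of a Bell inequality, that all decks satisfy but that balance does not imply. The idea is that about $k^d$ windows around a marked vertex each demand a parity, while only $O(k)$ vertices are available to meet these demands.

Let $h=\lfloor k/10\rfloor$ and $Z=\{4h,\dots,5h-1\}^d$. There are signs $(\varepsilon_z)_{z\in Z}$ such that
\begin{equation}
\label{eq:ksz}
\sum_{z\in Z}\varepsilon_z\prod_{i=1}^df_i(z_i)\le\sqrt{2d}\,h^{(d+1)/2}
\end{equation}
for all functions $f_1,\dots,f_d$ with values in $[-1,1]$. Indeed, by multilinearity it suffices to consider the $2^{dh}$ choices with values $\pm1$. For random signs, each choice violates \eqref{eq:ksz} with probability at most $e^{-dh}$, by Hoeffding's inequality.

Let $j$ be the least integer with $r^j\ge2(2h+1)^d$, so that $j\le h$ for large $k$. Call a vertex $x$ a \emph{hit} if the colors at $x,x+e_1,\dots,x+(j-1)e_1$ are $1,0,\dots,0$. Call a hit a \emph{marker} if there is no other hit within $\ell^\infty$-distance $h$. In a uniformly random coloring, hits at two distinct vertices are either independent or incompatible. So a given vertex is a marker with probability at least $r^{-j}/2\ge1/(4r(2h+1)^d)$. The set $Z$ contains at most one marker, and whether $z\in Z$ is a marker depends only on colors in the interior of $Q$.

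Let $\chi(0)=1$, $\chi(1)=-1$, and let $\chi$ vanish on the other colors. Define
\[
g(w)=\sum_{z\in Z}\1\{z\text{ is a marker of }w\}\,\varepsilon_z\prod_{i=1}^d\chi\big(w(z-z_ie_i)\big)\,\chi\big(w(z+(k-1-z_i)e_i)\big).
\]
Then $g$ takes values in $\{-1,0,1\}$. Each term involves exactly one vertex on each face of $Q$, so summing $g$ over the colors of any face gives zero. Hence $g$ is null. Moreover,
\[
\langle g,g\rangle\ge r^{k^d}\,\frac{h^d}{4r(2h+1)^d}\Big(\frac2r\Big)^{2d}\ge c'r^{k^d}
\]
for some $c'=c'(d,r)>0$.

Now let $\sigma$ be any coloring of the torus. Grouping the terms by the position of the marker gives
\[
\langle D(\sigma),g\rangle=\sum_{\text{markers }x}\ \sum_{z\in Z}\varepsilon_z\prod_{i=1}^d\chi\big(\sigma(x-z_ie_i)\big)\,\chi\big(\sigma(x+(k-1-z_i)e_i)\big).
\]
For fixed $x$, the $i$th factor depends only on $z_i$, so \eqref{eq:ksz} bounds the inner sum. There are at most $N/h^d$ markers. Therefore every deck satisfies
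\begin{equation}
\label{eq:bell}
\langle D(\sigma),g\rangle\le\sqrt{2d}\,Nh^{-(d-1)/2}.
\end{equation}
Put $\delta=C'k^{-(d-1)/2}$ and $m(w)=\lambda+\lfloor\delta\lambda\rfloor g(w)$. For large $k$ this is a balanced multiset of $N$ cards with relative error at most $\delta$. Since $\delta\lambda\ge1$, we have $\langle m,g\rangle\ge c'\delta N/2$. This violates \eqref{eq:bell} when $C'$ is large enough, so $m$ is not a deck. \qed

\begin{remark}
Taking expectations in the same computation gives $\langle\nu,g\rangle\le\sqrt{2d}\,h^{-(d-1)/2}$ for every $\nu\in\cP$. In the other direction, tile $\Z^d$ by chambers, apply Property 1 in each, and shift the tiling at random. This shows that every balanced distribution within relative error $c_07^{-d}k^{-(d-1)/2}$ of $\pi$ lies in $\cP$. So the largest relative error from the uniform measure that guarantees a stationary extension is $\Theta(k^{-(d-1)/2})$.
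\end{remark}

\section{Proof of the Results on Random Decks}
\label{sec:alg}
In this section we prove Theorem \ref{thm:alg}. We first check that a random deck is close enough to its conditional mean.

\begin{lemma}
\label{lem:conc}
Suppose that $\lambda\ge(\log N)^C$. Let $F\subseteq\Lambda$ be a fixed set, and write $D=D(\sigma)$. With high probability, uniformly in $w$,
\[
\big|D(w)-\E[D(w)\mid\sigma|_F]\big|+k^d=o\big(k^{-d}N\pi(w)\big).
\]
\end{lemma}
\begin{proof}
Divide the windows into at most $(2k)^d$ classes of pairwise disjoint windows. In each class, the number of windows showing $w$ is binomial with mean at most $N\pi(w)$. By the Chernoff bound and a union bound, with probability at least $1-N^{-2}$ we have
\[
|D(w)-\E D(w)|\le t_w:=O\Big((2k)^d\sqrt{N\pi(w)\log N}\Big)\qquad\text{for all }w.
\]
By Markov's inequality, with high probability the conditional probability of failure given $\sigma|_F$ is at most $1/N$. In that case the conditional mean of $D(w)$ is within $t_w+1$ of $\E D(w)$. The lemma follows because $k^d\le\log_2N$ and $N\pi(w)\ge(\log N)^C$.
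\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:alg}(a)]
Let $F$ be the frame, or the empty set for the torus. Let $X$ agree with $\sigma$ on $F$ and be i.i.d.\ elsewhere. There is room for $M\ge N/(20k)^d$ free chambers. By Lemma \ref{lem:conc}, with high probability Proposition \ref{prop:complete} applies to $m=D(\sigma)$.
\end{proof}

For part (b), some cards may be too rare for this argument. We therefore locate regions of $\sigma$ that are uniformly random over a larger alphabet, and work only there.

\begin{proof}[Proof of Theorem \ref{thm:alg}(b)]
Let $\mu_i$ be proportional to $\pi_i^\alpha$. A direct calculation gives $H(\mu)+9^d\,\mathrm{KL}(\mu\|\pi)=H_\alpha(\pi)$, where $\mathrm{KL}$ is the relative entropy. Call a cube of side $b$ a \emph{block}. Fix color counts $b^d\mu_i+O(1)$ that add up to $b^d$, and let $\Sigma'$ be the set of colorings of a block with these counts. All members of $\Sigma'$ are equally likely under $\pi$. Let $r'=|\Sigma'|$, and let $\vartheta$ be their total probability. By Stirling's formula, $b^{-d}\log r'\to H(\mu)$ and $-b^{-d}\log\vartheta\to\mathrm{KL}(\mu\|\pi)$ as $b\to\infty$. So we can fix $b$ such that $r'\ge2$ and
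\[
r'\vartheta^{-9^d}\le\exp\big((1+\epsilon)b^dH_\alpha(\pi)\big).
\]

Put $k'=\lceil k/b\rceil+1$, so that $(bk')^d\le k^d+o(\log N)$. Pack the box with disjoint cubes of $9k'$ blocks per side, and call a cube \emph{usable} if all its blocks are colored by members of $\Sigma'$. The number of usable cubes is binomial with mean
\[
N^{1-o(1)}\vartheta^{(9k')^d}\ge(r')^{(k')^d}N^{\epsilon^2-o(1)}.
\]
Let $h$ be the largest integer such that $h^d$ is at most half of this mean. With high probability there are at least $h^d$ usable cubes. Arrange the first $h^d$ of them into an auxiliary torus of side $9k'h$, whose vertices are blocks and whose colors are the members of $\Sigma'$. Conditioned on which cubes are usable, its coloring $\sigma'$ is uniformly random. Every $k'$-card is expected to appear in it at least $N^{\epsilon^2-o(1)}$ times.

Call the concentric cube of side $7k'$ the \emph{middle} of a cube. Let $X$ be obtained from $\sigma'$ by changing one color in the middle of the first cube and making the middles of all other cubes free chambers. The single change moves each coordinate of the expected deck by at most $(k')^d$. By Lemma \ref{lem:conc} and Proposition \ref{prop:complete}, with high probability we find a coloring that has the same $k'$-deck as $\sigma'$, differs from $\sigma'$, and differs only in the middles.

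A $k'$-window that meets a middle lies inside the corresponding cube. So the multiset of $k'$-cards shown by windows lying inside the cubes is unchanged. Copy the altered cubes back into the box. Assign each $k$-window to the $k'$-window of blocks whose lowest block contains its lowest vertex. Since $bk'\ge b-1+k$, each $k'$-card determines the cards of the $k$-windows assigned to it. Every $k$-window containing an altered vertex is assigned to a $k'$-window inside one of our cubes. Hence the $k$-deck is unchanged.
\end{proof}

\section{Proof of the Counting and Entropy Estimates}
\label{sec:ent}

\begin{proof}[Proof of Theorem \ref{thm:count}]
Take $\pi$ to be uniform. By Lemma \ref{lem:basis}, the balanced integer vectors of total $N$ are exactly the vectors $N[0]+\sum_pz_pb_p$ with $z\in\Z^\cB$.

Let $k$ be fixed. By the remark in Section \ref{sec:sharp}, $\cP$ has full dimension $\beta$. Every deck lies in $N\cP$. Conversely, fix $\eta>0$ and apply Theorem \ref{thm:general} with $L=r^{k^d}$. For large $N$, every integer point of $N((1-\eta)\cP+\eta\pi)$ is a deck. Count the integer points in these two convex bodies and let $\eta\to0$.

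Now let $k$ be arbitrary, with $\lambda=N/r^{k^d}\ge k^C$. A deck has $\|z\|_1\le k^{O(1)}N$ by Lemma \ref{lem:basis}. Also $\beta\ge r^{k^d}/2$, since $\cB$ contains all cards that are nonzero at the origin. So the number of decks is at most
\[
2^\beta\binom{k^{O(1)}N+\beta}{\beta}\le(k^{O(1)}\lambda)^\beta.
\]
For the lower bound, \eqref{eq:bp} and \eqref{eq:few} give $\sum_p|b_p(w)|\le k^d(rk^d)^{2d}$ for every $w$. Hence there is $C_3=C_3(d,r)$ such that \eqref{eq:close} holds whenever $\|z-A(N\pi-N[0])\|_\infty\le\lambda k^{-C_3}$. If $C\ge C_3$, there are at least $(\lambda k^{-C_3})^\beta$ such integer vectors $z$. Each gives a deck by Theorem \ref{thm:main}(a).
\end{proof}

The lower bounds on $H(D)$ come from the next lemma. Let $\cB^\circ\subseteq\cB$ be the set of cards whose support meets all $2d$ faces of $Q$. From now on, constants may also depend on $\pi$.

\begin{lemma}
\label{lem:anti}
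If $n\ge2k$, then for every $m$,
\[
\P(D=m)\le\prod_{p\in\cB^\circ}\min\Big\{1,\frac{k^C}{\sqrt{N\pi(p)}}\Big\}.
\]
\end{lemma}
\begin{proof}
Let $\mathrm e(\cdot)$ be the standard character of $\R/\Z$, and let $\|\cdot\|$ denote the distance to the nearest integer. By Fourier inversion,
\begin{equation}
\label{eq:fourier}
\P(D=m)\le\P(AD=Am)\le\int_{[0,1]^\cB}\big|\E\,\mathrm e(\langle\theta,AD\rangle)\big|\,d\theta.
\end{equation}
In a coloring of $\Z^d$, let $\Delta_{x,a}$ be the change in the deck when the color of $x$ is changed from $0$ to $a$. It depends only on the other colors within distance $k-1$ of $x$. For an i.i.d.\ coloring $X$, put
\[
\mathcal V(\theta)=\sum_{a\ne0}\E\|\langle\theta,A\Delta_{x,a}\rangle\|^2,
\]
which does not depend on $x$.

Choose $M\ge N/(4k)^d$ disjoint cubes of side $2k-1$ in $\Lambda$, and condition on all colors except those at their centers. The centers then contribute independently to $D$. There is $c_\pi>0$ such that $|\sum_a\pi_a\mathrm e(t_a)|\le1-c_\pi\sum_a\|t_a\|^2$ whenever $t_0=0$. Applying this at each center, and then averaging over the disjoint cubes, we get
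\begin{equation}
\label{eq:char}
\big|\E\,\mathrm e(\langle\theta,AD\rangle)\big|\le\exp(-c_\pi M\mathcal V(\theta)).
\end{equation}

If $p\in\cB^\circ$, then $V(p)=Q$, so $Y_{p,U}$ has the law of $X$ conditioned on $X|_Q=p^U$. By \eqref{eq:switch}, $b_p$ is a signed sum of the vectors $\Delta_{x_p,p(x_p)}$ evaluated in the colorings $Y_{p,U}$ with $x_p\notin U$. Lemma \ref{lem:basis} gives $\langle\theta,Ab_p\rangle=\theta_p$. By the triangle and Cauchy--Schwarz inequalities,
\[
\|\theta_p\|^2\le4^d\sum_{U\subseteq P(p)}\sum_{x\in Q}\sum_{a\ne0}\E\big[\|\langle\theta,A\Delta_{x,a}\rangle\|^2\ \big|\ X|_Q=p^U\big].
\]
Multiply by $\pi(p)\le\pmin^{-2d}\pi(p^U)$, sum over $p$, and use \eqref{eq:few}. This yields $\sum_{p\in\cB^\circ}\pi(p)\|\theta_p\|^2\le k^C\mathcal V(\theta)$. By \eqref{eq:char}, the integrand in \eqref{eq:fourier} is therefore at most $\prod_{p\in\cB^\circ}\exp(-k^{-C}N\pi(p)\|\theta_p\|^2)$. Integrating each variable proves the lemma.
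\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ent}]
(a) The variance of $D(w)$ is at most $(2k)^dN\pi(w)$, and an integer random variable of variance $v$ has entropy at most $\frac12\log(1+v)+O(1)$ \cite{CT}. Summing over $w$ gives the upper bound. By Lemma \ref{lem:anti},
\[
H(D)\ge\sum_{p\in\cB^\circ}\big(\tfrac12\log(N\pi(p))-C\log k\big).
\]
The cards outside $\cB^\circ$ form a fraction at most $2dr^{-k^{d-1}}$ of $\Omega$, and $\log\lambda\le\log(N\pi(w))\le\log\lambda+Ck^d$ for all $w$. So the two bounds agree to first order.

(b) For the upper bound we use the encoding of \cite{GGJ}, which lists the distinct cards together with their multiplicities. For every $t\in[0,1]$, it gives
\[
H(D)\le O(\log N)\sum_w\min\{1,N\pi(w)\}\le O(\log N)\,N^t\Big(\sum_i\pi_i^t\Big)^{k^d}.
\]
For the lower bound, write $\phi(\mu)=\kappa\sum_i\mu_i\log(1/\pi_i)$, and let $\mu^{(t)}$ be the distribution proportional to $(\pi_i^t)_i$. Since $\phi(\pi)<1$, there is a least $t\in[0,1]$ with $\phi(\mu^{(t)})\le1$. Either $t=0$ or $\phi(\mu^{(t)})=1$, and in both cases
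\[
\kappa H(\mu^{(t)})=t+\kappa\log\sum_i\pi_i^t\ge\gamma.
\]
For $\delta\in(0,1)$, the distribution $\mu=(1-\delta)\mu^{(t)}+\delta\pi$ has $\phi(\mu)<1$. Fix color counts $k^d\mu_i+O(1)$. There are $N^{\kappa H(\mu)+o(1)}$ cards with these counts, and all but a vanishing fraction of them lie in $\cB^\circ$. Each has $N\pi(w)=N^{1-\phi(\mu)+o(1)}$. Lemma \ref{lem:anti} now gives $H(D)\ge N^{\kappa H(\mu)-o(1)}$, and we let $\delta\to0$.

(c) It suffices to show that $H(\sigma\mid D)=o(N)$. Reveal the colors in lexicographic order. All but $O(kn^{d-1})$ vertices $x$ are the last vertex of a window $W\subseteq\{0,\dots,n-1\}^d$. We claim that with high probability no other window matches $W$ in all positions except the last; this is essentially the uniqueness lemma of \cite[Section 5]{GGJ}.

By the law of large numbers, with high probability the coloring of $W\setminus\{x\}$ has probability at most $N^{-1-\delta}$, for some fixed $\delta>0$. A union bound then excludes the windows disjoint from $W$. Each of the at most $(2k)^d$ overlapping windows matches with probability at most $(\max_i\pi_i)^{k^d-1}$, because the $k^d-1$ equalities can be ordered so that each involves a new vertex. This proves the claim.

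Thus $D$ and the earlier colors predict $\sigma(x)$ with error probability $o(1)$. By Fano's inequality, the conditional entropy of $\sigma(x)$ is $o(1)$, uniformly in $x$. The chain rule completes the proof.
\end{proof}

\section{Conclusion and Future Work}
\label{sec:concl}
We have shown that, when every card is expected at least $k^C$ times, Euler's balance condition characterizes the decks on the torus within relative distance $ck^{-(d-1)/2}$ of the expected deck. For uniform colors, this distance cannot be increased by more than a constant factor. We leave the following questions open.
\begin{enumerate}
\item For non-uniform $\pi$, Theorem \ref{thm:alg}(a) stops at $k^d\approx\log N/\log(1/\pmin)$, where rare cards begin to appear. Can a consistent coloring be found efficiently from the deck between this point and the identifiability threshold?
\item Can the box be assembled below the threshold without being given its frame?
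\item For $d=1$, the BEST theorem counts the Euler tours, and hence the strings with a given deck. Is there an asymptotic formula for the number of colorings with a given deck satisfying \eqref{eq:close}?
\end{enumerate}

\end{document}
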